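\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Unbiased Estimation and Optimal Convergence Exponents for\\
Risk-Aware Bayesian Optimal Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Huan estimate a mean--variance criterion for the information gain by nested Monte Carlo. Their bias and variance expansions give a cost of order $\varepsilon^{-3}$ for accuracy $\varepsilon$. We construct, at finite expected cost, an unbiased estimator of the entire distribution of the information gain. It uses prior sampling and assumes only that the posterior-to-prior density ratio has a moment of some order $q\in(1,2]$. For $q>3/2$, it yields an unbiased estimator of the mean--variance objective with the optimal cost $\mathcal{O}(\varepsilon^{-2})$. For every $q$, the cost exponent is $\max\{2,1/(q-1)\}$. The same construction applies to the conditional value-at-risk (CVaR). When the information gain has a $\kappa$-H\"older distribution function, the cost exponent for CVaR is $\max\{2,(q+\kappa)/((q-1)(1+\kappa))\}$. We prove that no algorithm with black-box access to the forward model improves either exponent. The moment threshold for the standard Monte Carlo exponent is thus $3/2$ for mean--variance, $5/3$ for CVaR with a bounded density, and $2$ for CVaR in general.
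\end{abstract}

\textit{Keywords:} information gain, utility variance, conditional value-at-risk, multilevel Monte Carlo, minimax lower bounds

\vspace{1em}
\textit{MSC codes:} 62K05, 62F15, 65C05, 62C20, 65Y20

%=====================================================================
\section{Introduction}
\label{sec:intro}

Bayesian optimal experimental design (OED) ranks experiments before their data are collected; see \cite{Huan2024} for a review. The usual ranking is by the expected information gain (EIG) \cite{Lindley1956}. An experiment that is run once, however, delivers a single realization of the information gain, which may fall well below its mean. Risk-aware criteria account for this by using more of the distribution of the gain. They are difficult to compute, because each realization of the gain is itself an integral against an intractable posterior.

Shen and Huan \cite{ShenHuan2026} proposed subtracting a multiple of the variance of the gain from the EIG. Their main theoretical result is a delta-method analysis of a nested Monte Carlo (NMC) estimator with $N$ outer samples and inner sample sizes $M_1,M_2$. Provided that the necessary moments exist, the bias is $\mathcal{O}(N^{-1}+M_1^{-1}+M_2^{-1})$ and the variance is $\mathcal{O}(N^{-1})$. A root-mean-square error (RMSE) of $\varepsilon$ then costs $\mathcal{O}(\varepsilon^{-3})$ model evaluations. The rates they state for sample reuse correspond to $\mathcal{O}(\varepsilon^{-2})$ forward solves but $\mathcal{O}(\varepsilon^{-4})$ likelihood evaluations. They leave efficient estimation of coherent risk measures as an open problem. Meyer, Dahlke, and Huan \cite{Meyer2027} have since applied the conditional value-at-risk (CVaR) to the gain. They also use NMC, and bound its bias from below and its variance from above. Risk measures of other design utilities are treated in \cite{Abdulsamad2026,Jakeman2026}.

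More is known about the EIG alone. NMC again costs $\mathcal{O}(\varepsilon^{-3})$ \cite{Ryan2003,Rainforth2018}. Goda, Hironaka, and Iwamoto \cite{Goda2020} reduced this to $\mathcal{O}(\varepsilon^{-2})$ by antithetic multilevel Monte Carlo. Their theorem requires more than two moments of the posterior-to-prior density ratio, together with moments of its logarithm. Randomizing the level gives unbiased EIG gradients \cite{Goda2022}. Quasi-Monte Carlo methods converge faster when the model is smooth \cite{Bartuska2026}, an assumption that we do not make. For a single posterior whose density ratio has only $q<2$ moments, importance sampling is analyzed in \cite{Deligiannidis2024}, and Block and Shetty \cite{Block2026} show that the normalizing constant requires order $\varepsilon^{-q/(q-1)}$ samples.

Nested estimation of tail risk is also well developed in finance, where the inner quantity is a conditional mean \cite{Gordy2010}. Antithetic differences for functions with a kink are studied in \cite{Bujok2015,GilesGoda2019}, and adaptive inner sample sizes in \cite{GilesHajiAli2019}. These analyses use inner samples with finite variance. To our knowledge, the optimal cost has not been determined for either the variance or the CVaR of the information gain.

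This paper determines both cost exponents. Its contributions are the following.
\begin{itemize}
\item An unbiased estimator of the distribution of the information gain, with finite expected cost under a moment condition of any order $q>1$ (Theorem~\ref{thm:law}).
\item An unbiased estimator of the mean--variance objective with cost $\mathcal{O}(\varepsilon^{-2})$ for $q>3/2$, and error bounds for all smaller $q$ (Theorem~\ref{thm:mv}). No inverse or logarithmic moments are assumed, and the likelihood may vanish.
\item Error bounds for CVaR and for a class of coherent criteria (Theorem~\ref{thm:cvar}).
\item Lower bounds with the same exponents, which hold even when all computation other than forward solves is free (Theorem~\ref{thm:lower}).
\end{itemize}
Table~\ref{tab:rates} lists the exponents. Shen and Huan chose the variance over CVaR for its tractability. The table shows that, for heavy-tailed density ratios, this advantage holds against every algorithm.

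\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Criterion & Optimal exponent $e$ & $e=2$ if and only if\\
\hline
Mean--variance & $\max\{2,\,1/(q-1)\}$ & $q\ge 3/2$\\
CVaR, gain with bounded density & $\max\{2,\,(q+1)/(2q-2)\}$ & $q\ge 5/3$\\
CVaR, no further assumption & $q/(q-1)$ & $q=2$\\
\hline
\end{tabular}
\caption{The worst-case cost of RMSE $\varepsilon$ is $\varepsilon^{-e+o(1)}$ when the density ratio has a bounded moment of order $q\in(1,2]$.}
\label{tab:rates}
\end{table}

The estimator builds on several known devices. These are antithetic level differences \cite{Bujok2015,Goda2020}, random truncation of a telescoping sum \cite{McLeish2011,RheeGlynn2015}, and the inclusion of the data-generating parameter among the inner samples \cite{Foster2020,Meyer2027}. The associated change of measure is familiar from particle methods \cite{Andrieu2010}. The ingredient that we add is the refinement rule. The inner sample is doubled with a probability determined by the weight of the data-generating parameter, and each correction is divided by a symmetrized form of that probability. The latter step is in the spirit of the balance heuristic \cite{Veach1995}. The lower bounds use moment matching \cite{CaiLow2011,WuYang2016} and paired perturbations \cite{Paninski2008}.

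Section~\ref{sec:formulation} defines the criteria and assumptions. Section~\ref{sec:method} constructs the estimators and states the theorems. Section~\ref{sec:examples} applies them to three examples, and Section~\ref{sec:conclusions} concludes. The theorems are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

%=====================================================================
\section{Problem formulation}
\label{sec:formulation}

\subsection{Information gain}

We fix a design $\xi$ and omit it from the notation. The parameter $\Theta$ has prior $p(\theta)$, and the observation $Y$ has likelihood $p(y|\theta)$ and marginal density $p(y)$. Densities are taken with respect to arbitrary $\sigma$-finite measures. The density ratio and the information gain are
\begin{equation}
w(\theta,y)=\frac{p(y|\theta)}{p(y)},
\qquad
u(y)=\int w(\theta,y)\log w(\theta,y)\,p(\theta)\dd\theta\ \ge 0,
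\end{equation}
with $0\log0=0$. We write $u$ for the random variable $u(Y)$.

\subsection{Risk-aware design criteria}

Let $U=\E[u]$ and $V=\Var[u]$. The mean--variance objective of \cite{ShenHuan2026} is
\begin{equation}
J_\lambda=U-\lambda V=\E[u]-\lambda\E[u^2]+\lambda(\E[u])^2,
\qquad \lambda\in\RR .
\end{equation}
Let $F$ be the distribution function of $u$, and let $H(\gamma)=\E[(\gamma-u)_+]$. The mean gain over the least informative fraction $\beta\in(0,1]$ of outcomes is
\begin{equation}
\CVaR_\beta=\frac1\beta\int_0^\beta F^{-1}(s)\dd s
=\sup_{\gamma\ge0}\Big\{\gamma-\frac{H(\gamma)}{\beta}\Big\}.
\label{e:cvar}
\end{equation}
The second expression is the Rockafellar--Uryasev formula \cite{Rockafellar2002}. This is the criterion of \cite{Meyer2027} at their risk level $1-\beta$.

\subsection{Assumptions and cost model}

We use two conditions, with $q\in(1,2]$, $\kappa\in[0,1]$, and $K,A\ge1$:
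\begin{align}
&\iint w(\theta,y)^q\,p(\theta)\,p(y)\dd\theta\dd y\le K,
\tag{A1}\label{A1}\\
&\PP(|u-\gamma|\le t)\le A\,t^\kappa
\quad\text{for all }\gamma\in\RR,\ t>0 .
\tag{A2}\label{A2}
\end{align}
Condition \eqref{A1} is assumed throughout. Condition \eqref{A2} is needed only for $H$ and CVaR. It always holds with $\kappa=0$, and $\kappa=1$ means that $u$ has a bounded density. Since $u(y)$ is the posterior mean of $\log w$, Jensen's inequality and \eqref{A1} give
\begin{equation}
\E[e^{(q-1)u}]\le K .
\label{e:tail}
\end{equation}
In particular, all of the criteria above are finite.

We write the likelihood as $p(y|\theta)=p_{\mathrm{obs}}(y|G(\theta))$, with a forward model $G$ and a known observation density $p_{\mathrm{obs}}$. In the upper bounds, the \emph{cost} counts all prior draws, observation draws, forward solves, and likelihood evaluations. In the lower bounds, only forward solves are counted. The letter $C$ denotes finite constants that depend only on $q,K,\kappa,A$, and on $\lambda$ or $\beta$ when these are fixed. We write $\|X\|_2=(\E[X^2])^{1/2}$.

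%=====================================================================
\section{Numerical method}
\label{sec:method}

We begin with $\E[f(u)]$ for a general function $f$. We then derive estimators of the two design criteria and show that their exponents are optimal.

\subsection{Monte Carlo estimation of the utility distribution}

\subsubsection{Level differences}

Draw $\theta_1,\theta_2,\dots$ independently from the prior, draw $Y\sim p(y|\theta_1)$, and set $p_i=p(Y|\theta_i)$. For a finite index set $I$, define
\begin{equation}
S_I=\sum_{i\in I}p_i,
\qquad
u_I=\sum_{i\in I}\frac{p_i}{S_I}\log\frac{|I|\,p_i}{S_I},
\qquad
Q_I=\sum_{i\in I}\Big(\frac{p_i}{S_I}\Big)^q ,
\end{equation}
with $u_I=Q_I=0$ if $S_I=0$. The value $u_I\in[0,\log|I|]$ is the self-normalized estimate of the gain used in \cite{Meyer2027}. The value $Q_I$ measures how concentrated the weights are. It lies in $[|I|^{1-q},1]$ when $S_I>0$.

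Let $I_\ell=\{1,\dots,2^\ell\}$. For $\ell\ge1$, the two halves of $I_\ell$ are $I_{\ell-1}$ and $I_\ell'=I_\ell\setminus I_{\ell-1}$. With $\omega_\ell=S_{I_{\ell-1}}/S_{I_\ell}$, set
\begin{align}
D_\ell(f)&=f(u_{I_\ell})-\omega_\ell f(u_{I_{\ell-1}})-(1-\omega_\ell)f(u_{I'_\ell}),
\label{e:D}\\
\overline Q_\ell&=\omega_\ell Q_{I_{\ell-1}}+(1-\omega_\ell)Q_{I'_\ell}.
\label{e:Qbar}
\end{align}

\subsubsection{Adaptive random truncation}

Large level differences come from samples in which a few weights dominate. Given $Y$, the parameter $\theta_1$ is an exact posterior draw, so its weight gives evidence of this before the next level is paid for. We therefore let level $\ell$ be reached with probability
\begin{equation}
\pi_\ell=c_\ell\Big(\frac{p_1}{S_{I_{\ell-1}}}\Big)^{q-1},
\qquad
c_\ell=\ell^{-2}\,2^{-(2-q)\ell}.
\label{e:pi}
\end{equation}
Let $R$ be uniform on $(0,1)$ and independent of the samples. For $L\in\{1,2,\dots,\infty\}$, define
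\begin{equation}
Z_L(f)=f(0)+\sum_{\ell=1}^{L}X_\ell(f),
\qquad
X_\ell(f)=\ind\{R\le\pi_\ell\}\,\frac{D_\ell(f)}{c_\ell\,\overline Q_\ell}.
\label{e:Z}
\end{equation}
The divisor $c_\ell\overline Q_\ell$ is the average of $\pi_\ell$ over the possible identities of the data-generating sample, weighted by their posterior probabilities. It remains large if another sample has a large weight while $\theta_1$ does not, which is what controls the variance.

The sequence $\pi_\ell$ is nonincreasing, so \eqref{e:Z} can be computed sequentially as in Algorithm~\ref{alg:law}. The sampling does not depend on $f$. Hence $Z_L$ is a random signed measure of total mass one, and $Z_L(f)$ is the integral of $f$ against it.

\begin{algorithm}[htbp]
\caption{One sample of the estimator of the utility distribution}
\label{alg:law}
\begin{algorithmic}[1]
\Require moment order $q$, maximum level $L\le\infty$
\Ensure signed measure $Z_L$
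\State Draw $\theta_1$, $Y$, and $R$, and evaluate $p_1$
\State Let $Z$ be the unit point mass at $0$, and set $\ell=1$
\While{$\ell\le L$ and $R\le\pi_\ell$}
\State Draw $\theta_i$ from the prior and evaluate $p_i$ for $i\in I'_\ell$
\State Add to $Z$ the masses $(1,-\omega_\ell,\omega_\ell-1)/(c_\ell\overline Q_\ell)$ at the points $(u_{I_\ell},u_{I_{\ell-1}},u_{I'_\ell})$
\State $\ell\gets\ell+1$
\EndWhile
\State \Return $Z$
\end{algorithmic}
\end{algorithm}

\subsubsection{Bias, variance, and cost}

We call $f:[0,\infty)\to\RR$ \emph{smooth} if $|f'(0)|\le1$ and $f'$ is $2$-Lipschitz. Examples are $t$, $t^2$, and, up to scaling, the decaying exponentials that define entropic risk. We call $f_\gamma(t)=(\gamma-t)_+$ a \emph{hinge}, and we set
\begin{equation}
r_\kappa=\frac{(q-1)(1+\kappa)}{q+\kappa}.
\end{equation}

\begin{theorem}
\label{thm:law}
Under \eqref{A1}, Algorithm~\ref{alg:law} has expected cost at most $C$ for every $L\le\infty$. Suppose that either $f$ is smooth and $r=q-1$, or $f$ is a hinge, \eqref{A2} holds, and $r=r_\kappa$. Then $Z_\infty(f)$ is integrable, $\E[Z_\infty(f)]=\E[f(u)]$, and
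\begin{align}
\big|\E[Z_L(f)]-\E[f(u)]\big|&\le C L^2\,2^{-rL} &&(L<\infty),
\label{e:bias}\\
\Var[Z_L(f)]^{1/2}&\le C\sum_{\ell=1}^{L}\ell^3\,2^{(1/2-r)\ell} &&(L\le\infty).
\label{e:var}
\end{align}
In particular, $Z_\infty(f)$ has finite variance when $r>1/2$.
\end{theorem}

For $N\ge3$, let $L_N=\lceil\log_2N\rceil$. By \eqref{e:bias} and \eqref{e:var}, the average of $N$ independent copies of $Z_{L_N}(f)$ has RMSE at most $Ce_N(r)$, where
\begin{equation}
e_N(r)=
\begin{cases}
N^{-1/2}, & r>1/2,\\
N^{-r}\log^4N, & r\le1/2 .
\end{cases}
\label{e:eN}
\end{equation}

\subsection{Estimation of the design criteria}

\subsubsection{Mean--variance objective}

Run Algorithm~\ref{alg:law} independently $N\ge3$ times. Let $W_1^{(j)}$ and $W_2^{(j)}$ be the integrals of $t$ and $t^2$ against the $j$th output, and define
\begin{equation}
\widehat J_\lambda=\frac1N\sum_{j=1}^N\big(W_1^{(j)}-\lambda W_2^{(j)}\big)
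+\frac{\lambda}{N(N-1)}\sum_{i\ne j}W_1^{(i)}W_1^{(j)} .
\label{e:Jhat}
\end{equation}
The double sum equals $(\sum_jW_1^{(j)})^2-\sum_j(W_1^{(j)})^2$, so it takes linear time.

\begin{theorem}
\label{thm:mv}
Under \eqref{A1}, the estimator $\widehat J_\lambda$ has expected cost at most $CN$.
\begin{enumerate}
\item[(a)] If $q>3/2$ and $L=\infty$, then $\E[\widehat J_\lambda]=J_\lambda$ and
\begin{equation}
\Var[\widehat J_\lambda]
=\frac{\Var[(1+2\lambda U)W_1-\lambda W_2]}{N}
+\frac{2\lambda^2\,\Var[W_1]^2}{N(N-1)}
\le\frac CN .
\label{e:Jvar}
\end{equation}
\item[(b)] For every $q\in(1,2]$, the choice $L=L_N$ gives $\|\widehat J_\lambda-J_\lambda\|_2\le Ce_N(q-1)$.
\end{enumerate}
\end{theorem}

Compared with the expansion in \cite{ShenHuan2026}, part (a) removes all three bias terms and keeps the variance of order $1/N$. The expected inner sample size no longer grows with the required accuracy.

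\subsubsection{CVaR and coherent criteria}

We have $r_\kappa>1/2$ exactly when
\begin{equation}
q>\frac{2+3\kappa}{1+2\kappa}.
\label{e:threshold}
\end{equation}
In this range, $\gamma-Z_\infty(f_\gamma)/\beta$ is an unbiased, finite-variance estimator of the objective in \eqref{e:cvar} at each $\gamma$. The next result includes the maximization over $\gamma$.

\begin{theorem}
\label{thm:cvar}
Assume \eqref{A1} and \eqref{A2}, and let $N\ge3$.
\begin{enumerate}
\item[(a)] At expected cost at most $CN\log N$, one can compute estimates $\widehat\CVaR_\beta$ of all levels such that
\[
\Big\|\sup_{0<\beta\le1}\beta\,\big|\widehat\CVaR_\beta-\CVaR_\beta\big|\Big\|_2\le Ce_N(r_\kappa).
\]
\item[(b)] If \eqref{e:threshold} holds and $\beta\in(0,1)$ is fixed, then $\CVaR_\beta$ can be estimated with RMSE at most $CN^{-1/2}$ at expected cost at most $CN$.
\end{enumerate}
\end{theorem}

The two estimators are specified in Appendix~\ref{app:cvar}. The first takes medians of averages on a grid of $\gamma$, and the second uses a trisection search.

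Part (a) also covers law-invariant coherent criteria in Kusuoka's form \cite{Kusuoka2001}, namely $\inf_{m\in\mathfrak M}\int\CVaR_\beta\,m(\mathrm d\beta)$ for a set $\mathfrak M$ of probability measures on $(0,1]$. If $\int\beta^{-1}m(\mathrm d\beta)\le B_0$ for all $m\in\mathfrak M$, then substituting $\widehat\CVaR_\beta$ gives an RMSE of at most $CB_0\,e_N(r_\kappa)$.

\subsection{Optimality}

Let $\mathcal M=\mathcal M(q,K,\kappa,A)$ be the class of experiments, that is, triples $(p(\theta),p_{\mathrm{obs}},G)$, that satisfy \eqref{A1} and \eqref{A2}. An algorithm knows the prior and $p_{\mathrm{obs}}$. It learns about $G$ by evaluating it at points that may be chosen adaptively and at random. For a criterion $\mathcal T$, define
\begin{equation}
\mathcal R_N(\mathcal T)=\inf_{\widehat{\mathcal T}}\ \sup_{\mathcal M}\ \|\widehat{\mathcal T}-\mathcal T\|_2 .
\end{equation}
The infimum is over algorithms that use at most $N$ forward solves in expectation on every experiment in $\mathcal M$. This includes every form of sample reuse.

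\begin{theorem}
\label{thm:lower}
Let $q\in(1,2]$, $\kappa\in[0,1]$, $K\ge200$, $A\ge4$, $\lambda\in\RR$, and $\beta\in(0,1)$. For every $\eta>0$ there is $c>0$ such that, for all large $N$,
\[
\mathcal R_N(J_\lambda)\ge c\max\{N^{-1/2},N^{-(q-1)-\eta}\},
\qquad
\mathcal R_N(\CVaR_\beta)\ge c\max\{N^{-1/2},N^{-r_\kappa-\eta}\}.
\]
\end{theorem}

Together, Theorems~\ref{thm:mv}--\ref{thm:lower} give
\begin{equation}
\mathcal R_N(J_\lambda)=N^{-\min\{1/2,\,q-1\}+o(1)},
\qquad
\mathcal R_N(\CVaR_\beta)=N^{-\min\{1/2,\,r_\kappa\}+o(1)} .
\end{equation}
The first is of exact order $N^{-1/2}$ for $q>3/2$, and the second is of exact order $N^{-1/2}$ under \eqref{e:threshold}. Table~\ref{tab:rates} displays the cases $\kappa=1$ and $\kappa=0$.

%=====================================================================
\section{Analytical examples}
\label{sec:examples}

We verify the assumptions in three settings. The first two contain the test problems of \cite{ShenHuan2026}. The third has a density ratio with infinite variance.

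\subsection{Case 1: Linear-Gaussian benchmark}

The benchmark of \cite{ShenHuan2026} is $Y=\xi\Theta+\mathcal E$, with $\Theta\sim\mathcal N(0,9)$ and $\mathcal E\sim\mathcal N(0,1)$. Take $\xi\in(0,3]$ and put $v=9\xi^2$. A Gaussian integral shows that \eqref{A1} holds with $q=2$ and $K=1+v$. The gain is a constant plus $v/(2+2v)$ times a $\chi^2_1$ variable. Hence \eqref{A2} holds with $\kappa=1/2$, and $r_\kappa=3/5$. Both criteria can therefore be estimated at cost $\mathcal O(\varepsilon^{-2})$.

In contrast, the moments assumed in the NMC analysis do not exist for this model.

\begin{proposition}
\label{prop:infinite}
If $v\ge1/2$ and $\lambda\ne0$, then the estimator of $J_\lambda$ in \cite{ShenHuan2026} with independent inner samples is not integrable, for any $N,M_1,M_2$.
\end{proposition}

\begin{proof}
That estimator contains $-\lambda$ times an average of terms $(\widehat a(Y)/\widehat b(Y))^2$. Here $\widehat a(y)$ averages $p(y|\theta)\log p(y|\theta)$ over $M_2$ prior samples, and $\widehat b(y)$ averages $p(y|\theta)$ over $M_1$ other prior samples. Since $\log p(y|\theta)\le-\frac12\log(2\pi)<-\frac12$, we have $\E[\widehat a(y)^2]\ge p(y)^2/4$.

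Let $\phi$ be the standard normal density. With probability $2^{-M_1}$, all samples in $\widehat b$ are negative, and then $\widehat b(y)\le\phi(y)$ for $y>0$. By independence,
\[
\E\big[(\widehat a(Y)/\widehat b(Y))^2\big]\ge2^{-M_1-2}\int_0^\infty\frac{p(y)^3}{\phi(y)^2}\dd y .
\]
The integrand is proportional to $\exp\{y^2(1-3/(2+2v))\}$, so the integral diverges. The remaining terms are polynomials in log-likelihoods and logarithms of average likelihoods. They are bounded by polynomials in Gaussian variables and are thus integrable.
\end{proof}

The computations reported in \cite{ShenHuan2026} use sample reuse, to which Proposition~\ref{prop:infinite} does not apply.

\subsection{Case 2: Nonlinear models with a bounded likelihood}

\begin{proposition}
\label{prop:bounded}
Suppose that $Y\in\RR^{n_y}$, that the Lebesgue density $p(y|\theta)$ is bounded by a constant $\bar p$, and that $\E|Y|^s<\infty$ for some $s>0$. Then \eqref{A1} holds, with some finite $K$, for every $1<q<1+s/(s+n_y)$.
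\end{proposition}

\begin{proof}
The integral in \eqref{A1} is at most $\bar p^{\,q-1}\int p(y)^{2-q}\dd y$. H\"older's inequality gives
\[
\int p(y)^{2-q}\dd y\le\big(\E(1+|Y|)^s\big)^{2-q}
\Big(\int(1+|y|)^{-s(2-q)/(q-1)}\dd y\Big)^{q-1}.
\]
The last integral converges when $s(2-q)>n_y(q-1)$, which is the stated range.
\end{proof}

Thus Theorem~\ref{thm:mv}(a) applies as soon as $s>n_y$, whatever the regularity of $G$ or the dimension of $\Theta$. The nonlinear test problem and the source inversion problems of \cite{ShenHuan2026} have bounded forward models and Gaussian noise, so every $q<2$ is admissible. For these problems, CVaR costs $\mathcal O(\varepsilon^{-2-\eta})$ for every $\eta>0$ without further assumptions. It costs $\mathcal O(\varepsilon^{-2})$ if \eqref{A2} holds for some $\kappa>0$.

\subsection{Case 3: Laplace prior}

Let $Y=\Theta+\mathcal E$, with prior density $e^{-|\theta|}/2$ and $\mathcal E\sim\mathcal N(0,1)$. Shifting the argument of the prior density by $t$ changes its value by a factor between $e^{-|t|}$ and $e^{|t|}$. Therefore, for every $y$,
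\[
\frac{\int\phi(y-\theta)^2p(\theta)\dd\theta}{p(y)}
\ge\frac{\int\phi(t)^2e^{-|t|}\dd t}{\int\phi(t)e^{|t|}\dd t}>0 .
\]
Integrating over $y$ shows that $w$ has an infinite second moment. The coefficient of $1/M_1$ in the NMC bias of the EIG is half the variance of $w$, so it is infinite. The hypothesis of \cite{Goda2020} fails as well. Proposition~\ref{prop:bounded} nevertheless allows every $q<2$, so \eqref{e:Jhat} with any $q\in(3/2,2)$ is unbiased and has cost $\mathcal O(\varepsilon^{-2})$.

%=====================================================================
\section{Conclusions}
\label{sec:conclusions}

The distribution of the information gain can be estimated without bias from a random number of prior samples with finite mean. For the mean--variance objective, this removes the NMC bias and lowers the cost from $\varepsilon^{-3}$ to $\varepsilon^{-2}$ whenever the density ratio has more than $3/2$ moments. The same sampling rule attains the optimal exponents for smaller moment orders and for CVaR. It thereby answers, for CVaR and the coherent criteria covered by Theorem~\ref{thm:cvar}, the question of efficient estimation raised in \cite{ShenHuan2026}.

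The results have several limits. At and below the moment thresholds, the upper and lower bounds agree only in their exponents. The lower bounds are worst-case statements over $\mathcal M$ and use non-Gaussian observation models, so narrower classes may admit faster rates. The algorithm needs a valid value of $q$, and its constants grow with $K$, which is large for highly informative experiments. We have not tested its finite-sample performance numerically. Adaptation to $q$, the use of importance proposals, and gradients with respect to the design are natural next steps.

%=====================================================================
\appendix
\numberwithin{equation}{section}

\section{Bias and variance derivations}
\label{app:upper}

Let $\PP$ be the sampling law of Section~\ref{sec:method}. Let $\PP_0$ be the law under which $Y\sim p(y)$ is independent of all the prior samples. Write $w_i=w(\theta_i,Y)$ and $\overline w_I=|I|^{-1}\sum_{i\in I}w_i$. Then $\mathrm d\PP/\mathrm d\PP_0=w_1$. Under $\PP_0$ and given $Y$, the $w_i$ are independent and identically distributed with mean one. Moreover, $\E_0[w_i^q]\le K$. Ratios of the form $0/0$ are set to zero; they are always multiplied by a zero weight.

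\subsection{A symmetrization lemma}

Fix $\ell\ge1$. Call a function of $(Y,\theta_1,\dots,\theta_{2^\ell})$ \emph{invariant} if it is unchanged by permutations within either half of $I_\ell$ and by exchanging the halves. The quantities $u_{I_\ell}$, $Q_{I_\ell}$, $D_\ell(f)$, and $\overline Q_\ell$ are invariant.

\begin{lemma}
\label{lem:sym}
For every invariant $\Psi$ that is nonnegative or bounded,
\begin{equation}
\E[\Psi]=\E_0[\overline w_{I_\ell}\Psi],
\qquad
\E[\pi_\ell\Psi]=c_\ell\,\E[\overline Q_\ell\Psi].
\label{e:sym}
\end{equation}
Moreover, $\overline Q_\ell\ge Q_{I_\ell}$, and for continuous $f$,
\begin{equation}
\E[\overline Q_\ell]=\E[Q_{I_{\ell-1}}],
\qquad
\E[D_\ell(f)]=\E[f(u_{I_\ell})]-\E[f(u_{I_{\ell-1}})].
\label{e:telescope}
\end{equation}
\end{lemma}

\begin{proof}
The permutations in question preserve $\PP_0$ and act transitively on $I_\ell$. Hence $\E[\Psi]=\E_0[w_i\Psi]$ for each $i\in I_\ell$, and averaging over $i$ gives the first identity. Let $S(i)$ be the sum of the likelihoods in the half that contains $i$. The same argument gives
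\[
\E[\pi_\ell\Psi]
=c_\ell\,\E_0\Big[\overline w_{I_\ell}\Psi\sum_{i\in I_\ell}\frac{p_i}{S_{I_\ell}}\Big(\frac{p_i}{S(i)}\Big)^{q-1}\Big].
\]
The inner sum equals $\overline Q_\ell$, which proves the second identity. The sum is at least $Q_{I_\ell}$ because $S(i)\le S_{I_\ell}$.

Finally, let $\varphi_I$ denote $Q_I$ or $f(u_I)$. Since $\overline w_{I_\ell}\omega_\ell=\overline w_{I_{\ell-1}}/2$, and similarly for the other half,
\[
\E\big[\omega_\ell\varphi_{I_{\ell-1}}+(1-\omega_\ell)\varphi_{I'_\ell}\big]
=\E_0[\overline w_{I_{\ell-1}}\varphi_{I_{\ell-1}}]=\E[\varphi_{I_{\ell-1}}].
\]
This proves \eqref{e:telescope}.
\end{proof}

\subsection{Error of a single block}

For a level $\ell\ge0$, write $I=I_\ell$, $M=2^\ell$, and $\Lambda=1+\log M$.

\begin{lemma}
\label{lem:block}
We have $\E[Q_I]\le CM^{1-q}$, and $\E|u_I-u|^s\le C\Lambda^sM^{1-q}$ for $s\in\{q,2\}$.
\end{lemma}

\begin{proof}
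\textbf{Step 1: Truncate the logarithm.}
Define
\[
b=\overline w_I,\qquad
a=\frac1M\sum_{i\in I}w_i\log\min\{w_i,M\},\qquad
u^\circ=\E_0[a\,|\,Y]\in[-1/e,\log M].
\]
The difference $u-u^\circ$ is the posterior mean of $\log_+(w/M)$. Jensen's inequality and the bound $(\log_+t)^s\le Ct^{q-1}$ give
\begin{equation}
\E|u-u^\circ|^s\le\E_0\big[w_1(\log_+(w_1/M))^s\big]\le CM^{1-q}.
\label{e:trunc}
\end{equation}

\textbf{Step 2: Remove an exceptional event.}
For independent centered variables $T_i$ and $1\le q\le2$, the von Bahr--Esseen inequality \cite{vonBahr1965} states that $\E|\sum_iT_i|^q\le2\sum_i\E|T_i|^q$. We apply it given $Y$, using $|w\log\min\{w,M\}|\le1+w\log M$, to obtain
\begin{equation}
\E_0|b-1|^q\le CM^{1-q},
\qquad
\E_0|a-u^\circ|^q\le C\Lambda^qM^{1-q}.
\label{e:vbe}
\end{equation}
Let $\Omega=\{\max_{i\in I}w_i\le M,\ 1/2\le b\le2\}$. Markov's inequality gives $\PP_0(\Omega^c)\le KM^{1-q}+2^q\,\E_0|b-1|^q$. Since $b\le2|b-1|^q$ when $b>2$,
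\begin{equation}
\PP(\Omega^c)=\E_0[b\,\ind_{\Omega^c}]\le2\PP_0(\Omega^c)+2\E_0|b-1|^q\le CM^{1-q}.
\label{e:bad}
\end{equation}

\textbf{Step 3: Combine the bounds.}
On $\Omega$ we have $bQ_I\le2M^{-q}\sum_{i\in I}w_i^q$. As $Q_I\le1$, it follows that $\E[Q_I]\le2KM^{1-q}+\PP(\Omega^c)$. This proves the first claim.

On $\Omega$ we also have $u_I=a/b-\log b$, and therefore
\[
|u_I-u^\circ|\le2|a-u^\circ|+4\Lambda|b-1| .
\]
The bound $|u_I-u^\circ|\le\Lambda$ holds everywhere. By \eqref{e:vbe} and \eqref{e:bad},
\[
\E|u_I-u^\circ|^q\le2\,\E_0\big[|u_I-u^\circ|^q\ind_\Omega\big]+\Lambda^q\PP(\Omega^c)\le C\Lambda^qM^{1-q}.
\]
Multiplying by $\Lambda^{2-q}$ bounds the second moment. Combining with \eqref{e:trunc} completes the proof.
\end{proof}

\subsection{Second moment of a level difference}

The following weighted bound controls both the bias and the variance.

\begin{lemma}
\label{lem:level}
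For $f$ and $r$ as in Theorem~\ref{thm:law} and every $\ell\ge1$,
\[
\E\big[D_\ell(f)^2/Q_I\big]\le C\Lambda^4M^{q-1-2r}.
\]
\end{lemma}

\begin{proof}
Put $\rho_i=p_i/S_I$ and $h_i=\rho_i\log(M\rho_i)$, so that $u_I=\sum_{i\in I}h_i$. Let $\sigma=Q_I^{1/q}\le1$ and $\omega=\omega_\ell$. The imbalance between the halves is described by
\[
x=\sum_{i\le M/2}(\rho_i-\rho_{i+M/2})=2\omega-1,
\qquad
x'=\sum_{i\le M/2}(h_i-h_{i+M/2}),
\qquad
\zeta=|x|+\frac{|x'|}{\Lambda}.
\]

\textbf{Step 1: Compare each half with the whole.}
Let $d_+=u_{I_{\ell-1}}-u_I$ and $d_-=u_{I'_\ell}-u_I$. We claim that
\begin{equation}
|d_\pm|\le2\Lambda\zeta,
\qquad
|\omega d_++(1-\omega)d_-|\le x^2 .
\label{e:halves}
\end{equation}
If $|x|>1/2$, the first bound follows from $|d_\pm|\le\log M$. If $|x|\le1/2$, it follows from $0\le u_I\le\log M$ and the identity
\[
d_\pm=\pm\frac{x'-xu_I}{1\pm x}-\log(1\pm x).
\]
For the second bound, the definition of $u_I$ gives
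\[
-\omega d_+-(1-\omega)d_-=\omega\log(2\omega)+(1-\omega)\log(2-2\omega).
\]
The right side is a relative entropy, hence nonnegative. It is at most $x^2$ because $\log t\le t-1$.

\textbf{Step 2: Randomize the split.}
The triple $(\zeta,\sigma,u_I)$ is invariant. By Lemma~\ref{lem:sym}, it has the same law under $\PP$ as under the measure $\overline w_I\PP_0$, for which $\theta_1,\dots,\theta_M$ are exchangeable given $Y$.

For each $i\le M/2$, swap $\theta_i$ and $\theta_{i+M/2}$ according to an independent fair coin. This preserves $\overline w_I\PP_0$, leaves $\sigma$ and $u_I$ unchanged, and turns $x$ and $x'$ into sums with independent random signs. Since $q\le2$, we have $1/M\le\sum_i\rho_i^2\le\sigma^2$. Since $|h_i|\le\rho_i\log M+1/M$, we also have $\sum_ih_i^2\le\Lambda^2\sigma^2$. The fourth moment of a sum with random signs is at most three times its squared variance. Therefore
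\begin{equation}
\E[\zeta^4\,|\,\sigma,u_I]\le C\sigma^4 .
\label{e:fourth}
\end{equation}
As $\sigma^{4-q}\le\sigma^q=Q_I$, Lemma~\ref{lem:block} yields
\begin{equation}
\E[\zeta^4/Q_I]\le CM^{1-q}.
\label{e:zeta}
\end{equation}

\textbf{Step 3: Smooth functions.}
We have $|f'(u_I)|\le2\Lambda$. Taylor's theorem at $u_I$ and \eqref{e:halves} give $|D_\ell(f)|\le6\Lambda^2\zeta^2$. The claim follows from \eqref{e:zeta}, because $q-1-2r=1-q$.

\textbf{Step 4: Hinges.}
Let $\Delta=|u_I-\gamma|$. If $\Delta>2\Lambda\zeta$, then $f_\gamma$ is affine on an interval containing the three points in \eqref{e:D}, so $|D_\ell|\le x^2$. In every case, $|D_\ell|\le2\Lambda\zeta$. Hence
\[
D_\ell^2\le\zeta^4+4\Lambda^2\zeta^2\,\ind\{2\Lambda\zeta\ge\Delta\}.
\]
The indicator is at most $\min\{1,(2\Lambda\zeta/\Delta)^2\}$. By \eqref{e:fourth} and \eqref{e:zeta},
\begin{equation}
\E[D_\ell^2/Q_I]\le CM^{1-q}+C\Lambda^2\,\E\big[\sigma^{2-q}\min\{1,(\Lambda\sigma/\Delta)^2\}\big].
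\label{e:hinge}
\end{equation}
Define $\delta\in(0,1)$ by $\delta^{q+\kappa}=M^{1-q}$. We split the last expectation according to whether $\sigma>\delta$.

On $\{\sigma>\delta\}$, we have $\sigma^{2-q}\le\delta^{2-2q}Q_I$. By Lemma~\ref{lem:block}, this part is at most $C\delta^{2-q+\kappa}$.

For the other part, \eqref{A2} and Lemma~\ref{lem:block} show that, for $t\ge\Lambda\delta$,
\[
\PP(\Delta\le t)\le\PP(|u-\gamma|\le2t)+\PP(|u_I-u|>t)
\le A(2t)^\kappa+C\Lambda^q\delta^{q+\kappa}t^{-q}\le Ct^\kappa .
\]
The contribution of $\{\sigma\le\delta\}$ is therefore at most
\[
\delta^{2-q}\,\E\big[\min\{1,(\Lambda\delta/\Delta)^2\}\big]
\le\delta^{2-q}\sum_{j\ge0}4^{1-j}\,\PP(\Delta\le2^j\Lambda\delta)
\le C\Lambda^\kappa\delta^{2-q+\kappa}.
\]
Finally, $M^{1-q}=\delta^{q+\kappa}\le\delta^{2-q+\kappa}=M^{q-1-2r_\kappa}$. Substituting these bounds in \eqref{e:hinge} proves the claim.
\end{proof}

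\subsection{Bias, variance, and cost of \texorpdfstring{$Z_L$}{Z}}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\textbf{Step 1: Cost.}
Level $\ell$ uses $2^{\ell-1}$ new samples. By Lemmas~\ref{lem:sym} and~\ref{lem:block}, it is reached with probability
\[
\E[\pi_\ell]=c_\ell\,\E[Q_{I_{\ell-1}}]\le C\ell^{-2}2^{-\ell}.
\]
The expected number of samples is thus at most $1+C\sum_\ell\ell^{-2}$. In particular, the algorithm stops almost surely.

\textbf{Step 2: Moments of one term.}
For fixed $\ell$, the ratio $D_\ell/\overline Q_\ell$ is invariant and bounded. Integrating out $R$ and applying \eqref{e:sym} gives
\begin{equation}
\E[X_\ell]=\E[D_\ell],
\qquad
\E|X_\ell|=\E|D_\ell|,
\qquad
\E[X_\ell^2]=\frac{\E[D_\ell^2/\overline Q_\ell]}{c_\ell}\le\frac{\E[D_\ell^2/Q_{I_\ell}]}{c_\ell}.
\label{e:Xmoments}
\end{equation}
By the Cauchy--Schwarz inequality, $(\E|D_\ell|)^2\le\E[D_\ell^2/Q_{I_\ell}]\,\E[Q_{I_\ell}]$. Lemmas~\ref{lem:block} and~\ref{lem:level} now yield
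\begin{equation}
\E|X_\ell|\le C\ell^2\,2^{-r\ell},
\qquad
\|X_\ell\|_2\le C\ell^3\,2^{(1/2-r)\ell}.
\label{e:Xbounds}
\end{equation}

\textbf{Step 3: Sum over levels.}
By \eqref{e:telescope} and $u_{I_0}=0$, we have $\E[Z_L(f)]=\E[f(u_{I_L})]$ for finite $L$. Lemma~\ref{lem:block} shows that $u_{I_L}\to u$ in mean square. Since $|f(s)-f(t)|\le C(1+s+t)|s-t|$, it follows that $\E[Z_L(f)]\to\E[f(u)]$.

The first bound in \eqref{e:Xbounds} is summable. This proves that $Z_\infty(f)$ is integrable and unbiased, and summing over $\ell>L$ gives \eqref{e:bias}. The second bound and Minkowski's inequality give \eqref{e:var}.
\end{proof}

\subsection{Bias and variance of \texorpdfstring{$\widehat J_\lambda$}{J}}

\begin{proof}[Proof of Theorem~\ref{thm:mv}]
The cost bound follows from Theorem~\ref{thm:law}. In both parts, that theorem also shows that $W_1$ and $W_2$ have finite variance. Let $m_k=\E[W_k]$ and $\widetilde W_k=W_k-m_k$. Then $\E[\widehat J_\lambda]=m_1-\lambda m_2+\lambda m_1^2$, and
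\[
\widehat J_\lambda-\E[\widehat J_\lambda]
=\frac1N\sum_j\big[(1+2\lambda m_1)\widetilde W_1^{(j)}-\lambda\widetilde W_2^{(j)}\big]
+\frac{2\lambda}{N(N-1)}\sum_{i<j}\widetilde W_1^{(i)}\widetilde W_1^{(j)} .
\]
The summands are pairwise uncorrelated. This gives the identity in \eqref{e:Jvar} with $m_1$ in place of $U$.

In part (a), $m_1=U$, $m_2=\E[u^2]$, and both variances are at most $C$. In part (b), $|m_k-\E[u^k]|\le Ce_N(q-1)$ and $\Var[W_k]/N\le Ce_N(q-1)^2$. The claim follows because $U\le C$ by \eqref{e:tail} and $e_N(q-1)\le C$.
\end{proof}

\subsection{Error of the CVaR estimators}
\label{app:cvar}

\begin{proof}[Proof of Theorem~\ref{thm:cvar}]
Let $g_\beta(\gamma)=\beta\gamma-H(\gamma)$. This function is concave and $1$-Lipschitz, with right derivative $\beta-F(\gamma)$. Its supremum over $\gamma\ge0$ is $\beta\,\CVaR_\beta$.

\textbf{Step 1: All levels at once.}
Let $\Gamma=\lceil\log N/(q-1)\rceil$ and $\mathcal G=\{0,1/N,2/N,\dots,\Gamma\}$. For $\gamma>\Gamma$, \eqref{e:tail} gives
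\[
g_\beta(\gamma)-g_\beta(\Gamma)\le\int_\Gamma^\infty(1-F(t))\dd t\le C/N .
\]
Thus $\max_{\mathcal G}g_\beta$ is within $C/N$ of $\beta\,\CVaR_\beta$, uniformly in $\beta$.

Form $\lceil32\log N\rceil$ independent averages, each of $N$ copies of the measure $Z_{L_N}$. For $\gamma\in\mathcal G$, let $\widehat H(\gamma)$ be the median of their integrals of $f_\gamma$, clipped to $[0,\gamma]$. Set
\[
\widehat\CVaR_\beta=\max_{\gamma\in\mathcal G}\{\gamma-\widehat H(\gamma)/\beta\}.
\]
By \eqref{e:eN} and Chebyshev's inequality, each average is within $Ce_N(r_\kappa)$ of $H(\gamma)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $N^{-4}$. Clipping cannot increase the error, and it limits the error to $\Gamma$. A union bound gives
\[
\E\Big[\max_{\mathcal G}|\widehat H-H|^2\Big]\le Ce_N(r_\kappa)^2+\Gamma^2(N\Gamma+1)N^{-4}\le Ce_N(r_\kappa)^2 .
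\]
Since $\beta|\widehat\CVaR_\beta-\CVaR_\beta|\le\max_{\mathcal G}|\widehat H-H|+C/N$, part (a) follows.

\textbf{Step 2: Variance of an increment.}
Assume now that $r_\kappa>1/2$, and choose $\vartheta\in(0,1)$ with $r_\kappa(1-\vartheta)>1/2$. For $h>0$, the function $f=f_{\gamma+h}-f_\gamma$ takes values in $[0,h]$, so $|D_\ell(f)|\le h$. Since $Q_{I_\ell}\ge2^{(1-q)\ell}$, \eqref{e:Xmoments} gives $\|X_\ell(f)\|_2\le h\ell\,2^{\ell/2}$. By linearity, the second bound in \eqref{e:Xbounds} also holds for $f$. Taking the geometric mean of these two bounds with weights $\vartheta$ and $1-\vartheta$ gives
\begin{equation}
\Var[Z_\infty(f)]^{1/2}\le Ch^\vartheta\sum_{\ell\ge1}\ell^3\,2^{(1/2-r_\kappa(1-\vartheta))\ell}\le Ch^\vartheta .
\label{e:increment}
\end{equation}

\textbf{Step 3: Trisection.}
We use interval elimination, as is standard in noisy convex optimization \cite{Agarwal2013}. By \eqref{e:tail}, $g_\beta$ has a maximizer in $[0,\log(K/(1-\beta))/(q-1)]$. Start with this interval.

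At stage $j=1,\dots,\lceil3\log N\rceil$, let $\gamma_1<\gamma_2$ be the trisection points of the current interval. Estimate $g_\beta(\gamma_2)-g_\beta(\gamma_1)$ from $\lceil N/j^2\rceil$ fresh copies of $Z_\infty$, and let $\epsilon_j$ be the error. Discard the left third if the estimate is nonnegative, and the right third otherwise.

In the first case, concavity shows that every discarded $\gamma$ satisfies
\[
g_\beta(\gamma)\le g_\beta(\gamma_1)+\big(g_\beta(\gamma_1)-g_\beta(\gamma_2)\big)_+\le g_\beta(\gamma_1)+|\epsilon_j| .
\]
The second case is symmetric. Stage $j$ therefore lowers the maximum over the interval by at most $|\epsilon_j|$. Applying \eqref{e:increment} conditionally on the earlier stages gives $\|\epsilon_j\|_2\le Cj(2/3)^{\vartheta j}N^{-1/2}$, which is summable in $j$.

The final interval has length at most $C/N$. Its midpoint $\widehat\gamma$ thus satisfies $\|\beta\,\CVaR_\beta-g_\beta(\widehat\gamma)\|_2\le CN^{-1/2}$. Estimating $g_\beta(\widehat\gamma)/\beta$ from $N$ further copies adds an error of the same order. At most $CN$ copies are used in total, which proves part (b).
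\end{proof}

%=====================================================================
\section{Lower bound derivations}
\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}.

\subsection{A testing lemma}

A \emph{hypothesis} is a probability distribution on finitely many experiments in $\mathcal M$. We use the following form of Le Cam's method.

\begin{lemma}
\label{lem:test}
Consider two hypotheses $a=0,1$ whose experiments all share one prior and one observation density. Suppose that:
\begin{enumerate}
\item[(i)] for every algorithm that makes at most $10N$ forward solves, the laws of its output under the two hypotheses are within $1/10$ in total variation;
\item[(ii)] there are numbers $t_0,t_1$ and $s>0$ with $|t_0-t_1|\ge4s$, such that $|\mathcal T-t_a|\le s$ with probability at least $9/10$ under hypothesis $a$.
\end{enumerate}
Then $\mathcal R_N(\mathcal T)\ge s/2$.
\end{lemma}

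\begin{proof}
Run an admissible estimator, and abort it if it requests more than $10N$ solves. By Markov's inequality, this happens with probability at most $1/10$. If it finishes, select the hypothesis whose $t_a$ is nearer to $\widehat{\mathcal T}$. Under hypothesis $a$, this test errs with probability at most $\PP_a(|\widehat{\mathcal T}-\mathcal T|\ge s)+1/5$. By (i), the two error probabilities sum to at least $9/10$. Hence $\PP_a(|\widehat{\mathcal T}-\mathcal T|\ge s)\ge1/4$ for some $a$, and some experiment has RMSE at least $s/2$.
\end{proof}

\subsection{A family of experiments}
\label{app:family}

\paragraph{Step 1: Forward model.}
Let $k\ge2$, and let $z_1,\dots,z_k$ be positive rationals with sum $k$. The parameter $(\theta',\theta'')$ is uniform on $[0,1)^2$. Split $[0,1)$ into $n_c$ equal cells, where $n_cz_j/k$ is an integer for every $j$. Give label $j$ to a fraction $z_j/k$ of the cells, with the arrangement chosen uniformly at random. Set $G(\theta',\theta'')=(g(\theta'),\theta'')$, where $g(\theta')$ is the label of the cell containing $\theta'$.

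Whichever new cell an algorithm inspects, it sees a label drawn without replacement. A sequence of $10N$ such labels is within $(10N)^2/n_c$ in total variation of independent draws with probabilities $z_j/k$. We take $n_c\ge100(10N)^2$. Condition (i) of Lemma~\ref{lem:test} then holds whenever the laws of $10N$ draws \emph{with} replacement under the two hypotheses are within $1/20$.

\paragraph{Step 2: Observation density.}
Fix $\tau,\delta\in(0,1]$. The observation is $Y=(B,T,Y',Y'')$, generated as follows.
\begin{itemize}
\item The pair $(B,T)\in\{0,1\}\times[0,3]$ is independent of the parameter, with $\PP(B=1)=\tau$. The law of $T$ given $B$ is chosen below.
\item With probability $\delta B$, we set $Y'=g(\theta')$. Otherwise $Y'$ is uniform on $\{1,\dots,k\}$.
\item We set $Y''=\theta''+e^{-T}E$ modulo $1$, with an independent $E$ uniform on $[0,1]$.
\end{itemize}
This observation density does not depend on $z$ or on the arrangement of the labels.

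\paragraph{Step 3: Information gain and moments.}
Given $(B,T)$, the pairs $(\theta',Y')$ and $(\theta'',Y'')$ are independent. Their gains add, and their conditional density-ratio moments multiply. The second pair has gain $T$ and $q$th moment $e^{(q-1)T}\le e^3$.

Put $b(z)=1-\delta+\delta z$ and $W=1-\delta+\delta k$. Given $B=1$, the event $Y'=j$ has probability $b(z_j)/k$. On this event, the density ratio of the first pair is $W/b(z_j)$ where $g(\theta')=j$, and $(1-\delta)/b(z_j)$ elsewhere. Hence
\begin{equation}
u=T+B\,\psi(z_{Y'}),
\qquad
\psi(z)=\frac{\frac zkW\log W+(1-\frac zk)(1-\delta)\log(1-\delta)}{b(z)}-\log b(z).
\label{e:psi}
\end{equation}
If all $z_j\ge1/2$, then $b(z_j)^{1-q}\le2$. The $q$th moment of the first pair given $B=1$ is then at most $2(W^q/k+1)\le4+4\delta^qk^{q-1}$. In that case, \eqref{A1} holds with the bound $8e^3<200$ whenever
\begin{equation}
\tau\,\delta^qk^{q-1}\le1 .
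\label{e:budget}
\end{equation}

\subsection{Two hypotheses with matching moments}
\label{app:matching}

Fix an even integer $n\ge4$. Let $\nu_0$ and $\nu_1$ be the laws of $1/2+i/n$, where $i$ is binomial with parameters $(n,1/2)$ and is conditioned to be even or odd, respectively. Both laws are supported in $[1/2,3/2]$ and are symmetric about $1$. For any function $\varphi$,
\begin{equation}
\int\varphi\dd\nu_0-\int\varphi\dd\nu_1=2^{1-n}\sum_{i=0}^n(-1)^i\binom ni\varphi\Big(\frac12+\frac in\Big).
\label{e:difference}
\end{equation}
The sum is an $n$th finite difference. This has three consequences.
\begin{itemize}
\item It vanishes for polynomials of degree less than $n$.
\item It is nonzero for $\varphi(z)=z\log z$, whose $n$th derivative is positive.
\item It is nonzero for $\varphi(z)=|z-1|$. Indeed, the second difference of this function is $2/n$ at the central node and zero elsewhere, so the sum equals $\pm\frac2n\binom{n-2}{n/2-1}$.
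\end{itemize}

Let $m=\lceil(10N)^{n/(n-1)}\rceil$ and $k=2m$. Under hypothesis $a$, draw $z_1,z_3,\dots,z_{k-1}$ independently from $\nu_a$, set $z_{2j}=2-z_{2j-1}$, and arrange the labels as in Appendix~\ref{app:family}. By symmetry and the law of large numbers, the empirical distribution of $z_1,\dots,z_k$ converges in probability to $\nu_a$ as $N\to\infty$.

Consider $10N$ labels drawn with replacement. A given sequence in which label $j$ occurs $N_j$ times has probability
\[
k^{-10N}\prod_{j=1}^m\int z^{N_{2j-1}}(2-z)^{N_{2j}}\,\nu_a(\mathrm dz).
\]
This does not depend on $a$ if each pair $\{2j-1,2j\}$ is drawn fewer than $n$ times. Under either hypothesis, the pair indices are independent and uniform on $\{1,\dots,m\}$. The total variation distance is therefore at most
\[
m\binom{10N}{n}m^{-n}\le\frac1{n!}<\frac1{20}.
\]
Thus condition (i) of Lemma~\ref{lem:test} holds. It remains to choose the observation density so that the criterion separates the two hypotheses.

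\subsection{Lower bound for the mean--variance objective}

Take $\delta=1$ and $\tau=k^{1-q}$, and let $T$ be uniform on $[0,1]$ and independent of $B$. Then \eqref{e:budget} holds. The gain $u=T+B(\log k-\log z_{Y'})$ has density at most one, so \eqref{A2} follows from $\min\{1,2t\}\le2t^\kappa$.

Write $\overline\varphi_i=k^{-1}\sum_jz_j(\log z_j)^i$. The first two moments of $u-T$ are
\[
\tau(\log k-\overline\varphi_1)
\qquad\text{and}\qquad
\tau(\log^2k-2\overline\varphi_1\log k+\overline\varphi_2).
\]
Since $T$ is independent of $u-T$, there is a number $J^\ast_k$, not depending on $z$, such that
\[
J_\lambda=J^\ast_k+\tau\big[(2\lambda\log k-1)\overline\varphi_1-\lambda\overline\varphi_2\big]+\mathcal O(\tau^2\log^2k).
\]
Whether or not $\lambda=0$, it follows that under hypothesis $a$,
\[
\frac{J_\lambda-J^\ast_k}{\tau(2\lambda\log k-1)}\longrightarrow\int z\log z\,\nu_a(\mathrm dz)
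\quad\text{in probability.}
\]
The two limits differ, and $|2\lambda\log k-1|\ge1$ for large $k$. Lemma~\ref{lem:test} gives
\[
\mathcal R_N(J_\lambda)\ge c\,\tau\ge c'N^{-(q-1)n/(n-1)}
\]
for large $N$. Choosing $n$ large yields the bound $N^{-(q-1)-\eta}$.

\subsection{Lower bound for CVaR}

\paragraph{Step 1: Choose the scales.}
Define $\delta$ by $\delta^{q+\kappa}=k^{1-q}$, and set
\[
\tau=\min\{\beta,1-\beta\}\,\delta^\kappa,
\qquad
\chi=\delta\log W .
\]
Then \eqref{e:budget} holds. As $k\to\infty$, we have $\delta k\to\infty$, $\chi\to0$, and $\chi/\delta\to\infty$. In \eqref{e:psi}, we have $W\log W/k=\chi(1+o(1))$ and $b(z)=1+\mathcal O(\delta)$, and the other terms are $\mathcal O(\delta)$. Hence
\begin{equation}
\psi(z)/\chi\longrightarrow z\quad\text{uniformly on }[1/2,3/2].
\label{e:linear}
\end{equation}
By symmetry, the mean of the lower half of $\nu_a$ is $v_a=1-\int|z-1|\,\nu_a(\mathrm dz)$. Appendix~\ref{app:matching} shows that $d=|v_0-v_1|>0$.

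\paragraph{Step 2: Place the perturbation at the quantile.}
Given $B=1$, let $T$ be uniform on $[3/2,\,3/2+d\chi/8]$. On $\{B=0\}$, spread probability $\beta-\tau/2$ uniformly over $T\in[0,1]$, and probability $1-\beta-\tau/2$ uniformly over $T\in[2,3]$.

For large $k$, we have $d\chi/8\ge\delta$. Since $T$ and $Y'$ are independent given $B$,
\[
\PP(|u-\gamma|\le t)\le\min\{1,2t\}+\delta^\kappa\min\{1,2t/\delta\}\le4t^\kappa .
\]
All of these experiments therefore belong to $\mathcal M$.

\paragraph{Step 3: Separate the hypotheses.}
For large $k$, the gain lies in $(1,2)$ on $\{B=1\}$. The lowest fraction $\beta$ of outcomes then consists of those with $u\le1$ together with the lower half of those with $B=1$. Consequently,
\[
\beta\,\CVaR_\beta=\frac12\Big(\beta-\frac\tau2\Big)+\frac\tau2\Big(\frac32+\chi\,v\Big),
\]
where $v$ is the mean of the lower half of the law of $(T-3/2)/\chi+\psi(z_{Y'})/\chi$ given $B=1$.

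The first summand lies in $[0,d/8]$, so it changes this mean by at most $d/8$. Since $\PP(Y'=j\,|\,B=1)=(1+\mathcal O(\delta))/k$, \eqref{e:linear} shows that the law of the second summand converges to $\nu_a$ in the $1$-Wasserstein distance, in probability. By the quantile formula in \eqref{e:cvar}, the mean of the lower half is $2$-Lipschitz for this distance. Thus $|v-v_a|\le d/4$ with probability tending to one.

Lemma~\ref{lem:test} applies with $s=\tau\chi d/(8\beta)$. For large $N$, it gives
\[
\mathcal R_N(\CVaR_\beta)\ge c\,\delta^{1+\kappa}=c\,k^{-r_\kappa}\ge c'N^{-r_\kappa n/(n-1)} .
\]
Choosing $n$ large yields the bound $N^{-r_\kappa-\eta}$.

\subsection{The Monte Carlo lower bound}

Let $\mathcal T$ be $J_\lambda$ or $\CVaR_\beta$. In Appendix~\ref{app:family}, take $k=2$, $\tau=\delta=1$, and $T$ uniform on $[0,1]$. Let the label probabilities be $(\mu_1,\mu_2)=(\mu,1-\mu)$, with rational $\mu\in(0,1/2]$. Then $u=T-\log\mu_{Y'}$ has density at most one, and the integral in \eqref{A1} is at most $e(\mu_1^{2-q}+\mu_2^{2-q})\le2e$. These experiments belong to $\mathcal M$.

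At $\mu=1/2$ we have $u=T+\log2$, whereas $\|u-T\|_2\to0$ as $\mu\to0$. Adding a constant to $u$ adds that constant to either criterion, and both criteria are continuous in mean square. Hence there is a rational $\mu_\ast\in(0,1/2)$ with $\mathcal T(1/2)-\mathcal T(\mu_\ast)\ge1/2$.

Divide $[\mu_\ast,1/2]$ into $\lceil C_1\sqrt N\rceil$ equal intervals. The criterion differs by at least $1/(2\lceil C_1\sqrt N\rceil)$ between the endpoints $\mu,\mu'$ of one of them. The relative entropy between $10N$ independent labels under $\mu$ and under $\mu'$ is at most
\[
\frac{10N(\mu-\mu')^2}{\mu_\ast(1-\mu_\ast)}\le\frac{5}{C_1^2\mu_\ast}.
\]
For large $C_1$, Pinsker's inequality bounds the total variation distance by $1/20$. Lemma~\ref{lem:test} then gives $\mathcal R_N(\mathcal T)\ge cN^{-1/2}$. This completes the proof of Theorem~\ref{thm:lower}. \qed

%=====================================================================
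\end{document}
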